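\documentclass[onecolumn,12pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Rh}{\widehat{R}}
\newcommand{\nm}[1]{\|#1\|_{\E}}

\begin{document}

\title{Exact Recovery of Row and Column Clusters in Binary Matrices: A Short Self-Contained Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sign matrix whose rows and columns form hidden clusters can be recovered from a small number of noisy entries. Xu, Wu, Zhu, Hajek, Srikant and Ying showed that a nuclear norm regularized convex program does so exactly. Their proof quotes two substantial theorems on random matrices, one on the spectral norm and one on nonsingularity. We prove their theorem at full strength without either. The first is replaced by a half-page argument with commuting projections, and the second turns out to be unnecessary. The rest is one Chernoff bound and one explicit matrix. We also give short proofs of their recovery guarantees for the spectral and combinatorial methods.
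\end{abstract}

\section{Introduction}

In recommender systems and in gene expression studies, both the rows and the columns of a data matrix tend to fall into groups. Most entries are missing and some are wrong, so the groups have to be inferred. Xu et al.~\cite{XWZ} studied this problem in a block-constant model due to \cite{Aditya,Barman}. They gave conditions under which a convex, a spectral and a combinatorial method recover all clusters exactly.

We take their guarantee for the convex method \cite[Theorem 4]{XWZ} as the main theorem. It tolerates any constant flipping probability below $1/2$, and it is the stronger of their two polynomial-time guarantees. Its proof uses Vu's bound on the norm of a random matrix \cite{Vu}, the nonsingularity of random sign matrices \cite{BVW}, and the description of the subdifferential of the nuclear norm. Most of the difficulty lies in the first two.

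This paper contributes the following.
\begin{itemize}
\item We prove the main theorem using only basic linear algebra and the inequalities of Markov and Cauchy--Schwarz. The program, its regularization parameter and the sampling conditions are unchanged. The proof works for every fixed pattern of block ratings, singular or not.
\item With the same two lemmas, we shorten the analysis of the spectral method \cite[Theorem 5]{XWZ}. The analysis of its voting step becomes deterministic.
\item We prove the guarantee for the combinatorial method \cite[Theorem 3]{XWZ} by a union bound over a single parameter.
\end{itemize}

Section~\ref{sec:related} reviews earlier work, and Section~\ref{sec:model} sets up the model. The three theorems are stated in Sections~\ref{sec:convex}--\ref{sec:comb} and proved in Section~\ref{sec:proofs}. The whole proof of the main theorem is Section~\ref{sec:mainproof}. Section~\ref{sec:end} contains closing remarks.

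\section{Related work}\label{sec:related}

We record here where our ingredients come from. A comparison with the original proof follows each theorem.

\subsection{Graph clustering and biclustering}
Dual certificates for the nuclear norm were used for matrix completion in \cite{CR} and for planted clusters in \cite{CSX,CX}. Our certificate is a small modification of the one in \cite{XWZ}, which builds on \cite{CSX}. Clustering the rows of a low-rank approximation, and bounding its error in Frobenius norm, is standard \cite{McSherry,KV}. We know of no proof of the three theorems other than those in \cite{XWZ}.

\subsection{Norms of random matrices}
Vu's bound \cite{Vu} refines the enumeration of closed walks by F\"uredi and Koml\'os \cite{FK}. Sharper bounds were later obtained in \cite{BvH,LvHY}, by comparing sums over walks with the moments of a smaller random matrix. The norm estimate we need, Lemma~\ref{lem:norm}, is therefore not new as a statement.

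Its proof follows a recent idea. One lets the random matrix act by multiplication on polynomials of bounded degree, and splits this action into creation and annihilation parts and a remainder. Versions of the idea appear in Heidary \cite{Heidary}, in Bandeira, Kunisky, Nizi\'c-Nikolac, Pesenti and Wang \cite{Fock}, and in Meller \cite{Meller}, who extends an argument of Fang. The closest is \cite[Section 4]{Meller}. It expands in orthogonal polynomials and groups the basis vectors by their sets of vertices; for bounded entries, that decomposition would also yield a bound of the form we need. We use instead the projections of Efron and Stein \cite{ES} and a one-line commutation identity, which is a form of the discrete Skorokhod isometry (see \cite{DH}).

\section{Model and Main Results}\label{sec:model}

\subsection{Model}
There are $n$ users, divided into clusters $C_1,\dots,C_r$, and $n$ movies, divided into clusters $D_1,\dots,D_r$. Every cluster has size $K=n/r$, and $r\ge c\log n$ for a constant $c>0$. The $r\times r$ block rating matrix $B$ consists of independent uniform signs. The rating matrix is given by $R_{ij}=B_{kl}$ for $i\in C_k$ and $j\in D_l$.

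Each rating is flipped with a constant probability $p<1/2$ and erased with probability $\epsilon$, all independently. Let $\Omega$ be the set of unerased positions, and let $\Rh$ be the observed matrix, with zeros outside $\Omega$. Put
\[
q=1-\epsilon,\qquad \theta=1-2p,\qquad m=qn^2 .
\]
Given $B$, the entries of $\Rh$ are independent, with $\E\Rh_{ij}=\theta qR_{ij}$ and $\E\Rh_{ij}^2=q$.

Call $B$ \emph{separated} if any two of its rows, and any two of its columns, differ in at least $r/4$ places. By the Chernoff bound (Lemma~\ref{lem:chernoff} below, with $\nu=\eta=1/2$), this fails with probability at most $2r^2e^{-r/32}=o(1)$.

\subsection{Main Results}
Theorems~\ref{thm:convex}, \ref{thm:spectral} and \ref{thm:comb} below are Theorems 4, 5 and 3 of \cite{XWZ}, with the unspecified constants made explicit. Table~\ref{tab} compares the two proofs of the main theorem.

\begin{table}[h]
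\centering
\renewcommand{\arraystretch}{1.4}
\begin{tabular}{|l|l|l|}
\hline
step & proof in \cite{XWZ} & proof given here\\
\hline
spectral norm of the noise & quoted from \cite{Vu} & proved in Lemma~\ref{lem:norm}\\
\hline
nonsingularity of $B$ & quoted from \cite{BVW} & not needed\\
\hline
optimality of $R$ & subdifferential of $\|\cdot\|_*$ & $\langle Z,Y\rangle\le\|Z\|\,\|Y\|_*$\\
\hline
entrywise noise & three Bernstein estimates & one Chernoff bound\\
\hline
\end{tabular}
\caption{Ingredients of the two proofs for the convex method.}
\label{tab}
\end{table}

\subsection{Notations}
We write $\|X\|$, $\|X\|_*$ and $\|X\|_F$ for the spectral, nuclear and Frobenius norms, and $\|X\|_\infty=\max_{i,j}|X_{ij}|$. The $i$-th row of $X$ is $X_i$, and $\langle X,Y\rangle=\sum_{i,j}X_{ij}Y_{ij}$. Expanding $Y$ in its singular value decomposition gives $\langle Z,Y\rangle\le\|Z\|\,\|Y\|_*$. Logarithms are natural, $n$ is assumed large, and ``a.a.s.'' means with probability $1-o(1)$ as $n\to\infty$.

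\section{Convex Method}\label{sec:convex}

The convex method solves
\begin{equation}\label{eq:program}
\max_{Y\in[-1,1]^{n\times n}}\ \langle\Rh,Y\rangle-\lambda\|Y\|_*
\end{equation}
and groups together the equal rows, and the equal columns, of the solution. Let $R=U\Sigma V^\top$ be any singular value decomposition, where $U$ and $V$ have orthonormal columns and zero singular values may be kept or dropped. The incoherence parameter is a number $\mu$ with $\|UV^\top\|_\infty\le\mu\sqrt r/n$.

\begin{theorem}\label{thm:convex}
Fix any $B\in\{\pm1\}^{r\times r}$. Suppose that $qn\ge625\log^2n$ and
\begin{equation}\label{eq:cond}
m>192\,\theta^{-2}\,nr\max\{\log n,\mu^2\}.
\end{equation}
Then, with probability at least $1-5/n$, the program \eqref{eq:program} with $\lambda=3\sqrt{qn}$ has $R$ as its only maximizer.
\end{theorem}

The statement for random $B$ follows by conditioning. Since $B$ is a.a.s.\ separated, the clusters are then recovered too. The proof also allows $\lambda=C_1\sqrt{qn}$ for any $C_1\ge3$, if the constant $192$ is multiplied by $(C_1/3)^2$.

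{\bf Comparison to previous work}\enskip
The proof in \cite{XWZ} projects the noise onto the singular subspaces of $R$. It needs $B$ to be nonsingular in order to identify these projections with averages over clusters. We work with the averages from the start, so the rank of $B$ never enters. When $B$ is nonsingular, our matrix $Z/\lambda$ in \eqref{eq:Z} is their subgradient.

The norm bound used there, \cite[Corollary 1]{XWZ}, requires $qn=\Omega(\log^4n)$, although the theorem assumes only $qn=\Omega(\log^2n)$. The later results \cite{BvH,LvHY} could be quoted to close this gap. Lemma~\ref{lem:norm} covers the stated range directly.

\section{Spectral Method}\label{sec:spectral}

Algorithm~\ref{alg} restates the spectral method of \cite{XWZ}.

\begin{algorithm}[h]
\caption{Spectral Method}\label{alg}
\begin{algorithmic}[1]
\STATE (Splitting) Independently place each element of $\Omega$ in $\Omega_1$ only, in $\Omega_2$ only, in both, or in neither, with probabilities $\frac12-\frac q4$, $\frac12-\frac q4$, $\frac q4$, $\frac q4$. Let $\Rh^{(t)}$ equal $\Rh$ on $\Omega_t$ and zero elsewhere.
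\STATE (Rough clusters) Let $X$ be the rank $r$ truncated singular value decomposition of $\Rh^{(1)}$. For $k=1,\dots,r$, draw a pivot $i$ uniformly from the users not yet clustered, and set $\widehat C_k=\{i':\|X_i-X_{i'}\|_2\le\tau\}$. Place leftover users arbitrarily. Build $\widehat D_1,\dots,\widehat D_r$ from the columns in the same way.
\STATE (Voting) Let $\widehat B_{kl}$ be the sign of the sum of $\Rh^{(2)}$ over $\widehat C_k\times\widehat D_l$, with ties going to $+1$.
\STATE (Reclustering) Define centers $z_k\in\{\pm1\}^n$ by $z_{kj}=\widehat B_{kl}$ for $j\in\widehat D_l$, using any such $l$ if there are several. Give user $i$ a label $k$ that maximizes $\langle\Rh^{(2)}_i,z_k\rangle$. Treat movies in the same way.
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:spectral}
If $qn>48^2\,\theta^{-2}r^2\log^2n$, then Algorithm~\ref{alg} with $\tau=12\sqrt q\,r\log n$ a.a.s.\ finds all user clusters, all movie clusters and the matrix $R$.
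\end{theorem}

{\bf Comparison to previous work}\enskip
For Steps 2 and 4 we follow the outline of \cite{XWZ}, with Lemma~\ref{lem:norm} in place of \cite{Vu}. For Step 3, that proof applies separate concentration bounds to the votes of the true blocks and to the misplaced entries. We observe that the spectral norm of the noise already controls every vote.

\section{Combinatorial Method}\label{sec:comb}

Two users \emph{disagree} on a movie if both of their ratings are observed and the two differ. The combinatorial method searches all partitions of the users into $r$ sets of size $K$. It returns one with the fewest disagreements within the sets, and it treats movies in the same way.

\begin{theorem}\label{thm:comb}
If $p=0$ and $nKq^2>\max\{96,96^2/c\}\log n$, then the combinatorial method a.a.s.\ returns the true user and movie clusters.
\end{theorem}

{\bf Comparison to previous work}\enskip
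As in \cite{XWZ}, we show that every wrong set of $K$ users contains a disagreement. The union bound there runs over the sizes of the intersections of the set with all clusters. We keep track of the largest intersection only.

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem~\ref{thm:convex}}\label{sec:mainproof}

The first lemma is the usual Chernoff bound.

\begin{lemma}\label{lem:chernoff}
Let $\xi_1,\dots,\xi_N\in[-1,1]$ be independent, with $\E\xi_j^2\le\nu$. For $0<\eta\le1$,
\[
\mathbb P\Big\{\Big|\sum_j(\xi_j-\E\xi_j)\Big|\ge\eta\nu N\Big\}\le2e^{-\eta^2\nu N/4}.
\]
\end{lemma}
\begin{proof}
Since $e^x\le1+x+x^2$ on $[-1,1]$, we have $\E e^{t\xi_j}\le e^{t\E\xi_j+t^2\nu}$ for $|t|\le1$. Multiply over $j$ and apply Markov's inequality with $t=\pm\eta/2$.
\end{proof}

\begin{lemma}\label{lem:norm}
Let $W$ be an $n\times n$ matrix with independent centered entries such that $|W_{ij}|\le2$ and $\E W_{ij}^2\le\sigma^2$. If $\sigma^2n\ge625\log^2n$, then $\|W\|\le3\sigma\sqrt n$ with probability at least $1-1/n$.
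\end{lemma}
\begin{proof}
Let $d=\lceil6\log n\rceil$, and let $\mathcal P_d$ be the space of random variables that are polynomials of degree at most $d$ in the entries of $W$. For random scalars or vectors, write $(g,f)=\E[g^\top f]$ and $\nm{f}^2=(f,f)$. We bound the action of $W$ on vectors of such polynomials.

For a position $e=(i,j)$, let $\E_e$ average over the entry $W_e$ alone, and put $\Delta_e=I-\E_e$. The $\Delta_e$ are commuting orthogonal projections that preserve $\mathcal P_d$. A monomial in $\mathcal P_d$ involves at most $d$ entries, so a product of $d+1$ distinct $\Delta_e$ vanishes on $\mathcal P_d$. Each vector of a common orthonormal eigenbasis of $\mathcal P_d$ is therefore fixed by at most $d$ of the $\Delta_e$ and killed by the others. Hence
\begin{equation}\label{eq:degree}
\sum_e\nm{\Delta_eh}^2\le d\,\nm{h}^2\qquad(h\in\mathcal P_d).
\end{equation}

Define $A_eh=W_e\,\E_eh$. By independence, $\nm{A_eh}\le\sigma\nm{h}$, and $A_e$ commutes with $\Delta_{e'}$ for $e'\ne e$. Since $W_e$ is centered, $\E_eA_e=0$, that is, $A_e=\Delta_eA_e$. Thus, for $e\ne e'$,
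\[
(A_eh,A_{e'}h')=(\Delta_eA_eh,\Delta_{e'}A_{e'}h')=(A_e\Delta_{e'}h,A_{e'}\Delta_eh')\le\sigma^2\nm{\Delta_{e'}h}\nm{\Delta_eh'}.
\]
For $f\in\mathcal P_d^n$ put $(Af)_i=\sum_jA_{ij}f_j$. Expand the square, and then use $xy\le(x^2+y^2)/2$ and \eqref{eq:degree}:
\begin{equation}\label{eq:A}
\nm{Af}^2\le\sigma^2\sum_{i,j}\nm{f_j}^2+\sigma^2\sum_i\sum_{j\ne l}\nm{\Delta_{il}f_j}\nm{\Delta_{ij}f_l}\le\sigma^2(n+d)\nm{f}^2 .
\end{equation}
By symmetry, the same bound holds for $(A'g)_j=\sum_iA_{ij}g_i$.

Inserting $I=\E_e+\Delta_e$ on both sides of multiplication by $W_e$ gives $W_e=A_e+A_e^*+\Delta_eW_e\Delta_e$. So, for $f,g\in\mathcal P_d^n$,
\[
(g,Wf)=(g,Af)+(A'g,f)+\sum_{i,j}(\Delta_{ij}g_i,W_{ij}\Delta_{ij}f_j)\le\rho\,\nm{g}\nm{f},
\]
where $\rho=2\sigma\sqrt{n+d}+2d$. Here \eqref{eq:A} bounds the first two terms. The sum is bounded using $|W_{ij}|\le2$, Cauchy--Schwarz and \eqref{eq:degree}.

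Taking $g=Wf$ gives $\nm{Wf}\le\rho\nm{f}$ for $f\in\mathcal P_{d-1}^n$, and likewise for $W^\top$. Let $M=\cdots WW^\top W$ be the alternating product with $d$ factors. Starting from a coordinate vector and applying the bound $d$ times, we see that each column of $M$ has $\nm{\cdot}$-norm at most $\rho^d$. Therefore
\[
\E\|W\|^{2d}=\E\|M\|^2\le\E\|M\|_F^2\le n\rho^{2d}.
\]
The hypothesis gives $\rho\le(2+\frac{12}{25}+o(1))\sigma\sqrt n\le\frac52\sigma\sqrt n$. By Markov's inequality, $\|W\|>3\sigma\sqrt n$ has probability at most $n(5/6)^{12\log n}\le1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:convex}]
Let $W=\Rh-\theta qR$. Let $P$ and $Q$ be the orthogonal projections of $\mathbb R^n$ that average over user clusters and over movie clusters, respectively. Then $PR=R=RQ$, and multiplying by $P$ or $Q$ does not increase $\|\cdot\|_\infty$.

Condition \eqref{eq:cond} says that $\theta^2qK>192\max\{\log n,\mu^2\}$. Each of the $2n^2$ entries of $PW$ and $WQ$ is an average of $K$ entries of $W$. By Lemma~\ref{lem:chernoff}, applied to the entries of $\Rh$, such an average exceeds $\theta q/4$ in absolute value with probability at most $2e^{-\theta^2qK/64}\le2n^{-3}$. Combining this with Lemma~\ref{lem:norm} for $\sigma^2=q$, we have with probability at least $1-5/n$
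\[
\|W\|\le\lambda,\qquad\|PW\|_\infty\le\theta q/4,\qquad\|WQ\|_\infty\le\theta q/4 .
\]
Also $\lambda\|UV^\top\|_\infty\le3\mu\sqrt{q/K}<\theta q/4$. On this event, set
\begin{equation}\label{eq:Z}
Z=\lambda PUV^\top Q+(I-P)W(I-Q).
\end{equation}
The two summands have norm at most $\lambda$, orthogonal row spaces and orthogonal column spaces, so $\|Z\|\le\lambda$. Since $PR=R=RQ$, we have $\langle Z,R\rangle=\lambda\langle UV^\top,R\rangle=\lambda\|R\|_*$. Finally,
\[
\Rh-Z=\theta qR+\big(PW+WQ-PWQ-\lambda PUV^\top Q\big).
\]
All entries in the bracket are smaller than $\theta q$ in absolute value, so $(\Rh-Z)_{ij}R_{ij}>0$ for all $i,j$. Hence every $Y\in[-1,1]^{n\times n}$ other than $R$ satisfies
\[
\langle\Rh,Y\rangle-\lambda\|Y\|_*\le\langle\Rh-Z,Y\rangle<\langle\Rh-Z,R\rangle=\langle\Rh,R\rangle-\lambda\|R\|_* .\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:spectral}}

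Fix a separated $B$, and put $a=\theta q/2$ and $b=K/\log^2n$. A position lies in each $\Omega_t$ with probability $q/2$ and in both with probability $q^2/4$. So $\Omega_2$ is independent of $\Rh^{(1)}$. By Lemma~\ref{lem:norm}, a.a.s.\ both matrices $W^{(t)}=\Rh^{(t)}-aR$ have norm at most $3\sqrt{qn/2}$.

\emph{Step 2.} Since $R$ has rank at most $r$, we have $\|X-\Rh^{(1)}\|\le\|W^{(1)}\|$. Thus $X-aR$ has rank at most $2r$ and norm at most $2\|W^{(1)}\|$, and
\[
\|X-aR\|_F^2\le36\,qnr=b\,(\tau/2)^2 .
\]
Call a user (movie) \emph{bad} if its row (column) of $X-aR$ is longer than $\tau/2$, and \emph{good} otherwise. At most $b$ users and $b$ movies are bad. Rows of $aR$ from different clusters are at distance at least $a\sqrt n>2\tau$. So two good users have rows of $X$ within $\tau$ of each other exactly when they share a cluster.

Suppose all pivots so far were good and $t$ true clusters have no pivot yet. Then at least $tK-b\ge tK/2$ users are eligible, and at most $b$ of them are bad. The probability of ever drawing a bad pivot is thus at most $\sum_{t=1}^r2b/(tK)=o(1)$. The same holds for movies. After relabeling, a.a.s.\ each $\widehat C_k$ differs from $C_k$ only in bad users, and each $\widehat D_l$ differs from $D_l$ only in bad movies.

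\emph{Step 3.} Since $b=o(K)$, the sum of $aR$ over $\widehat C_k\times\widehat D_l$ is $aK^2(B_{kl}+o(1))$, uniformly in $k,l$. The sum of $W^{(2)}$ over this rectangle is at most $(K+b)\|W^{(2)}\|$ in absolute value. This is $o(aK^2)$, because $\sqrt{qn}/(aK)=2r/(\theta\sqrt{qn})<1/\log n$. Hence $\widehat B=B$.

\emph{Step 4.} Let $i\in C_k$ and $i'\in C_{k'}$ with $k\ne k'$. Put $T_{ii'}=\frac12\langle\Rh^{(2)}_i,R_i-R_{i'}\rangle$, and let $N_i$ count the bad movies $j$ with $(i,j)\in\Omega_2$. By separation, $\E T_{ii'}\ge an/4=\theta qn/8$. Given any $\Rh^{(1)}$ with at most $b$ bad movies, $N_i$ has mean at most $qb/2$.

Apply Lemma~\ref{lem:chernoff} with $N=n$, $\nu=q$ and $\eta=\theta/32$, unconditionally to $T_{ii'}$ and conditionally on $\Rh^{(1)}$ to $N_i$. As $\theta^2qn\ge\log^2n$, a.a.s.\ all these variables are within $\theta qn/32$ of the corresponding means. On good movies, $z_k$ agrees with $R_i$ and $z_{k'}$ agrees with $R_{i'}$. Therefore
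\[
\tfrac12\langle\Rh^{(2)}_i,z_k-z_{k'}\rangle\ge T_{ii'}-2N_i\ge\theta qn/32-qb>0 .
\]
Every user thus gets the right label, and by symmetry so does every movie. These labels and $\widehat B=B$ determine $R$. \qed

\subsection{Proof of Theorem~\ref{thm:comb}}

Fix a separated $B$. The true clusters contain no disagreement. By symmetry between users and movies, it suffices to show that a.a.s.\ every other set $S$ of $K$ users contains one. Let $s=K-\max_k|S\cap C_k|\ge1$.

The true ratings of movie $j$ split $S$ into two groups, of sizes $u_j\le s$ and $v_j\le K$. Each member of $S$ has at least $s$ members of $S$ outside its own cluster. Each such pair rates at least $n/4$ movies differently, so $\sum_ju_jv_j\ge nKs/8$.

Movie $j$ produces a disagreement in $S$ with probability $(1-\epsilon^{u_j})(1-\epsilon^{v_j})$, independently over $j$. For $0\le u\le s$, concavity gives
\[
1-\epsilon^u\ge1-e^{-qu}\ge\frac us(1-e^{-qs})\ge\frac u{2s}\min\{qs,1\},
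\]
and likewise with $K$ in place of $s$. So $S$ contains no disagreement with probability at most
\[
\exp\Big(-\frac n{32}\min\{qs,1\}\min\{qK,1\}\Big)=\exp\Big(-\frac n{32}\min\{q^2Ks,\,qs,\,1\}\Big)\le n^{-3s}+e^{-n/32}.
\]
The last step uses $nKq^2>96\log n$ and $(nq)^2=r\cdot nKq^2>(96\log n)^2$.

At most $rK^sn^s\le n^{2s}$ sets have a given value of $s$, and there are $\binom nK\le(er)^{n/r}=e^{o(n)}$ sets in all. The failure probability is therefore at most $\sum_{s\ge1}n^{-s}+e^{o(n)-n/32}=o(1)$. \qed

\section{Concluding Remarks}\label{sec:end}

All three recovery guarantees of \cite{XWZ} follow from two elementary lemmas. The randomness of $B$ is used only to keep different clusters apart. Two parts of \cite{XWZ} are not treated here: the lower bounds, whose proofs are already short, and the conjecture that $\mu=\Theta(\sqrt{\log r})$ a.a.s. None of the theorems above depends on that conjecture.

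\end{document}
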